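# The Fewest Parabolas: Exact Computation and Sharp Asymptotics for Global Parabolic Relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A global parabolic (PARA) relaxation replaces a univariate constraint function by the maximum of parabolas that underestimate it on its whole domain. Neither the original mixed-integer construction nor the recent left-to-right method is guaranteed to return the fewest parabolas. We give a method that does, for every continuous function and every tolerance $\varepsilon$. It proceeds in order of curvature. Its optimality follows from a min–max theorem: the least number $K$ of parabolas equals the largest number of points no two of which can share a parabola.

With maximal steps, the left-to-right method needs at most $2K-1$ parabolas. It is optimal for $\exp$ and $\ln$, and it needs exactly $2K-1$ for the cosine on $[-\pi,\pi]$. For every twice continuously differentiable function, we determine the limit of $\sqrt\varepsilon\,K$, which is positive unless the function is itself a parabola. For tight tolerances and long domains, the (co)sine needs about $0.457$ parabolas per linear piece of an optimal piecewise linear relaxation. For the logarithm, this ratio is unbounded.

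*Keywords:* mixed-integer nonlinear programming, relaxations, one-sided approximation, min–max theorems.

## 1. Introduction

Mixed-integer nonlinear programs (MINLPs) are commonly relaxed one univariate function at a time. The size of the relaxation then depends on the number of simple functions spent on each nonlinearity. For piecewise linear (PWL) relaxations, the smallest such number can be computed [2], and its asymptotic growth is known [5].

Global parabolic (PARA) relaxations were introduced by Göß, Burlacu, and Martin [9]. Every parabola is valid on the whole domain, so no binary variables are added. The parabolas in [9] come from a mixed-integer linear program (MIP), and the authors point out that their number is minimal only relative to that model. Göß [8] replaced the MIP by a method that moves from left to right and assigns one interval to each parabola. It reaches much tighter tolerances, yet on some sine instances it returns more parabolas than the MIP. We therefore ask: *what is lost by tying each parabola to one interval, and what is the true minimum?*

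The difficulty is that a parabola can be accurate in several distant places. After substituting $z=x^2$, the task is to fit a convex polyhedron with few facets between two space curves. Minimum-facet separation in $\mathbb R^3$ is NP-hard in general [3].

Two further lines of work are close to ours. In max-plus approximation, Gaubert, McEneaney, and Qu [6] obtain sharp asymptotics when all quadratics have the same Hessian. Point-dependent curvatures are used in [1, 15], but we know of no corresponding formula for them.

In computational geometry, a minimum cover of finitely many points by disks inside a simple polygon can be computed through chordal graphs [10, 11]. An optimal greedy method for approximating simple shapes by inner disks is given in [13]. Our exchange argument is a parabolic counterpart of these results and follows the pattern of Gavril's algorithm [7]. Pairwise conflicting points also serve as lower bounds for PWL approximation in [4]. For parabolas, we show that this kind of bound is always exact.

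After the preliminaries in Section 2, Section 3 presents the optimal method, the min–max theorem, and a finite implementation. Section 4 determines the loss of the left-to-right method, derives the exact asymptotics, and compares PARA with PWL. We conclude in Section 5. The longer proofs are in Appendix A.

## 2. Preliminaries

### 2.1. Notation

Let $\mathcal D=[\underline x,\overline x]$ have length $|\mathcal D|>0$, let $f:\mathcal D\to\mathbb R$ be continuous, and let $\varepsilon>0$. We write $\operatorname{int}$ and $\operatorname{cl}$ for interior and closure, and $f[u,x,v]$ for the second divided difference.

A *parabola* $p$ is a polynomial of degree at most two, and the constant $p''$ is its *curvature*. It is *valid* if $p\le f$ on $\mathcal D$. A valid parabola *serves* the points of the closed set
$$S(p)=\{x\in\mathcal D: p(x)\ge f(x)-\varepsilon\}.$$
Its *contact points* are those with $p(x)=f(x)$. Two points *conflict* if no valid parabola serves both. Overestimation is covered by passing to $-f$.

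### 2.2. Mathematical Problem

For $X\subseteq\mathcal D$, let $K(X)$ be the least number of valid parabolas that together serve $X$. It is finite, because for each $x\in\mathcal D$ and large $M$ the parabola
$$q_x(s)=f(x)-\varepsilon/2-M(s-x)^2 \tag{1}$$
is valid and serves a neighborhood of $x$. The minimum size of a PARA approximation is
$$K_\varepsilon:=K(\mathcal D)=K(\operatorname{int}\mathcal D).$$

Let $G_\varepsilon$ be the least number of intervals in a subdivision of $\mathcal D$ such that each interval is served by one valid parabola. The method of [8] returns at least $G_\varepsilon$ parabolas. Its idealized version, which takes the longest possible interval in every step, returns exactly $G_\varepsilon$: by induction, its $k$th breakpoint is never to the left of that of another admissible subdivision.

We will repeatedly pass to limits of parabolas.

**Lemma 1 (Compactness).** *Let $p_n$ be valid, let $x_n\to x\in\operatorname{int}\mathcal D$, and let $p_n(x_n)$ be bounded below. Then the coefficients of $p_n$ are bounded if*

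(a) *$p_n''$ is bounded below, or*

(b) *$p_n(z_n)$ is bounded below for some $z_n\in\mathcal D$ with $z_n\to z\ne x$.*

*Proof.* Write $p_n(s)=c_n+b_n(s-x_n)+a_n(s-x_n)^2$, so that $c_n$ is bounded. In case (a), validity at $\overline x$ and $\underline x$ bounds $b_n$ from above and below. Validity at $\overline x$ then bounds $a_n$ from above. In case (b), validity at the midpoint of $x_n$ and $z_n$ bounds $p_n''$ from below, and (a) applies. ∎

## 3. Computing the Fewest Parabolas

### 3.1. Method

We rank each point by the largest curvature at which it can be served:
$$\alpha(x):=\sup\{p'': p\text{ valid},\ x\in S(p)\}.$$

**Lemma 2 (Largest curvature).** *The function $\alpha$ is lower semicontinuous on $\mathcal D$ and equals $+\infty$ at both endpoints. For $x\in\operatorname{int}\mathcal D$, the supremum is attained by a parabola $p_x$ that satisfies $p_x(x)=f(x)-\varepsilon$ and has contact points $u<x<v$. Moreover,*
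$$\frac{\alpha(x)}2=\min_{\underline x\le u<x<v\le\overline x}\left(f[u,x,v]+\frac{\varepsilon}{(x-u)(v-x)}\right), \tag{2}$$
*and every minimizing pair $u,v$ consists of contact points of $p_x$.*

*Proof.* If $p$ serves $x$ and $0<\theta<1$, then $(1-\theta)p+\theta q_x$ serves a neighborhood of $x$. Letting $\theta\to0$ proves lower semicontinuity. Adding a positive multiple of $(s-\underline x)(s-\overline x)$ to a parabola preserves validity and both endpoint values. Hence $\alpha=+\infty$ at the endpoints.

For interior $x$, Lemma 1(a) yields a maximizer $p_x$. If $p_x(x)>f(x)-\varepsilon$, we could add a small positive multiple of $(s-\underline x)(s-\overline x)$. If $p_x$ had no contact point in $[x,\overline x]$, we could add a small positive multiple of $(s-\underline x)(s-x)$. Either change gives a valid parabola of larger curvature that serves $x$, which is impossible. The interval $[\underline x,x]$ is treated symmetrically.

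Finally, let $p$ serve $x$. A second divided difference has positive weights at $u$ and $v$ and weight $-1/((x-u)(v-x))$ at $x$. Thus $p''/2=p[u,x,v]$ is at most the bracket in (2). Equality holds exactly when $u,v$ are contact points and $p(x)=f(x)-\varepsilon$. ∎

So $p_x$ is found by solving (2) and interpolating $f$, $f-\varepsilon$, $f$ at $u$, $x$, $v$. The next lemma shows that, for points of equal or higher rank, $p_x$ can replace every other parabola that serves $x$.

**Lemma 3 (Exchange).** *Let $x,z\in\operatorname{int}\mathcal D$ with $\alpha(x)\le\alpha(z)$, and let $u<x<v$ be contact points of $p_x$.*

(a) *On $[u,v]$, we have $p_z\le p_x$.*

(b) *If $x$ and $z$ do not conflict, then $p_x$ serves $z$.*

*Proof.* The difference $p_z-p_x$ is convex and is nonpositive at $u$ and $v$. This proves (a), and also (b) for $z\in[u,v]$.

Now let $z\notin[u,v]$, and let $q$ serve both $x$ and $z$. The difference $d=q-p_x$ is concave because $q''\le\alpha(x)$. It satisfies $d(x)\ge0$ and $d(u),d(v)\le0$. One of $u,v$ lies strictly between $x$ and $z$, so concavity gives $d(z)\le0$. Hence $p_x(z)\ge q(z)\ge f(z)-\varepsilon$. ∎

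This suggests treating the points of lowest rank first.

> **Method 1: Most concave first.**
>
> **Input:** A set $X\subseteq\operatorname{int}\mathcal D$, by default $X=\operatorname{int}\mathcal D$.
>
> **Output:** A smallest family of valid parabolas serving $X$.
>
> 1. Set $U_1\gets X$ and $k\gets1$.
> 2. While $U_k\neq\emptyset$:
>    - choose a minimizer $x_k$ of $\alpha$ on $\operatorname{cl}U_k$ and store $p_{x_k}$;
>    - set $U_{k+1}\gets U_k\setminus S(p_{x_k})$ and $k\gets k+1$.
> 3. Return the stored parabolas.

By Lemma 2, the point $x_k$ exists and is interior. By (2), it is found by one minimization in the three variables $u,x,v$.

**Theorem 4 (Optimality of Method 1).** *Method 1 stops after exactly $K(X)$ iterations, and*
$$K(X)=\max\{m: X\text{ contains }m\text{ pairwise conflicting points}\}.$$

*Proof.* Denote the right-hand side by $\nu$. Conflicting points need different parabolas, so $\nu\le K(X)<\infty$.

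Suppose the method performs at least $m$ iterations. We construct pairwise conflicting points $z_k\in U_k$ for $k=m,\dots,1$. Choose $z_m\in U_m$ arbitrarily, and assume that $z_{k+1},\dots,z_m$ have been found. These points lie in $U_{k+1}$. They therefore have rank at least $\alpha(x_k)$ and are not served by $p_{x_k}$. By Lemma 3(b), each of them conflicts with $x_k$.

Each also conflicts with all points sufficiently close to $x_k$. Otherwise, Lemma 1(b) would give a limit parabola serving it together with $x_k$. Since $x_k\in\operatorname{cl}U_k$, we can choose $z_k\in U_k$ in conflict with all of $z_{k+1},\dots,z_m$.

Hence $m\le\nu$, so the method stops after at most $\nu$ iterations. Its output serves $X$, so it performs at least $K(X)$ iterations. ∎

**Remark 5.** The proofs above remain valid when $\varepsilon$ is a positive continuous function of $x$. The freedom in $X$ also settles optimal refinement. If $X$ is the set of interior points that an existing approximation fails to serve at a new tolerance, Method 1 adds as few parabolas as possible.

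### 3.2. A Finite Implementation

Method 1 relies on exact minimization. With an arbitrarily small allowance in the tolerance, function values alone suffice.

**Theorem 6 (Grid version).** *Let $f$ be $L$-Lipschitz and $0<\delta\le\varepsilon\le L|\mathcal D|$. From $n=O(L|\mathcal D|/\delta)$ values of $f$ and with $O(n^2)$ arithmetic operations, one can compute at most $K_\varepsilon$ valid parabolas whose maximum is at least $f-\varepsilon-\delta$ on $\mathcal D$.*

The idea is to run Method 1 on a grid, where each $p_x$ solves a linear program in three variables. The proof is in Appendix A.1.

## 4. Comparison of Relaxation Sizes

### 4.1. Comparison to the Left-to-Right Method

**Theorem 7 (Cost of one interval per parabola).** *For every continuous $f$ and every $\varepsilon>0$,*
$$K_\varepsilon\le G_\varepsilon\le 2K_\varepsilon-1 .$$
*Both bounds are attained at every tolerance:*

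(a) *If $f\in C^2(\mathcal D)$ and $f''$ is strictly monotone, as for $\pm\exp$ and $\pm\ln$, then $G_\varepsilon=K_\varepsilon$.*

(b) *If $f=\cos$ and $\mathcal D=[-r,r]$ with $0<r\le\pi$, then $G_\varepsilon=2K_\varepsilon-1$.*

*Proof.* The first inequality is immediate. For the second, list the parabolas of an optimal family as they appear along their upper envelope. Two distinct parabolas meet at most twice, so the list has no subsequence $i,j,i,j$ with $i\neq j$. A list on $K$ symbols with this property and without immediate repetitions has length at most $2K-1$ [14].

*Case (a).* After a reflection, we may assume that $f''$ is increasing. Let $p_k=p_{x_k}$ be the output of Method 1, put $e_k=f-p_k$, and let $u<x_1<v$ be contact points of $p_1$. If $u$ were interior, then $e_1'(u)=0$ and $e_1''(u)\ge0$ would force $e_1(v)>0$. Hence $u=\underline x$.

By Lemma 3(a), $p_1$ serves $[\underline x,v]$, and $e_k(x_1)\ge\varepsilon$ for all $k$. We claim that each set $S(p_k)\cap[v,\overline x]$ is an interval. Otherwise, there are $v\le a<b<c$ with $e_k(a),e_k(c)\le\varepsilon<e_k(b)$. By the mean value theorem, $e_k'$ then takes a nonpositive value in $(x_1,a)$, a positive value in $(a,b)$, and a negative value in $(b,c)$. This contradicts the convexity of $e_k'$.

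The interval of $p_1$ contains $v$ and can be joined with $[\underline x,v]$. We obtain $K_\varepsilon$ served intervals that cover $\mathcal D$.

*Case (b).* The function $g(t)=\cos\sqrt t$ is strictly convex on $[0,\pi^2]$, because $\sin s/s$ is strictly decreasing on $(0,\pi]$. If $p(s)=as^2+bs+c$ is valid, then
$$at+|b|\sqrt t+c\le g(t)\qquad\text{for }t\in[0,r^2].$$
The left-hand side is concave. So the tangent $\ell$ of $g$ at a minimizer of the difference lies between the two sides. Thus $\ell(s^2)$ is an even valid parabola above $p$.

Consequently, an optimal subdivision can be served by even parabolas. One of $[-r,0)$ and $(0,r]$ meets at most $(G_\varepsilon+1)/2$ of its intervals. By symmetry and closedness, the corresponding parabolas serve all of $\mathcal D$. Hence $K_\varepsilon\le(G_\varepsilon+1)/2$. ∎

Applied to the left-to-right counts reported in [8], part (b) improves on both existing methods for underestimating the sine.

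| domain | $\varepsilon$ | MIP [9] | left-to-right [8] | Method 1 |
|---|---|---|---|---|
| $[-\pi/2,3\pi/2]$ | $10^{-2}$ | 13 | 17 | $\le 9$ |
| $[-\pi/2,3\pi/2]$ | $10^{-3}$ | unsolved | 51 | $\le 26$ |
| $[0,\pi]$ | $10^{-3}$ | 16 | 16 | $\le 8$ |

### 4.2. Number of Parabolas for Tight Tolerances

From now on, let $f\in C^2(\mathcal D)$. Taylor's formula reads
$$f(y)=f(x)+f'(x)(y-x)+\tfrac12\Phi(x,y)(y-x)^2,$$
where
$$\Phi(x,y):=2\int_0^1(1-\theta)f''(x+\theta(y-x))\,d\theta$$
is continuous and $\Phi(x,x)=f''(x)$. Define
$$\kappa(x):=\min_{y\in\mathcal D}\Phi(x,y),\qquad h(x):=f''(x)-\kappa(x)\ge0. \tag{3}$$

Let $P_x$ be the parabola that is tangent to $f$ at $x$ and has curvature $\kappa(x)$. It is the highest valid tangent parabola at $x$, and $h(x)$ is the curvature given up for global validity. The objects $\kappa(x)$, $h(x)$, and $P_x$ depend continuously on $x$. Taylor's formula also gives the following fact.

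> **(F)** If a valid parabola $p$ has an interior contact point $x$, then $p''\le\kappa(x)$. If it has a further contact point, then $p=P_x$.

Put $\Omega:=\{x\in\operatorname{int}\mathcal D:h(x)>0\}$. We call distinct points $x,y\in\Omega$ *twins* if they are the only contact points of some valid parabola. By (F), a point $x$ has at most one twin, which we denote by $\sigma(x)$. Let $W$ be the set of points that have a twin.

**Lemma 8 (Twins).**

(a) *The set $W$ is open, and $\sigma$ is a continuously differentiable involution of $W$ with*
$$\sigma'(x)=-\frac{h(x)}{h(\sigma(x))}. \tag{4}$$

(b) *There is a countable set $Z$ such that any distinct $x,y\in\Omega\setminus Z$ with $P_x=P_y$ are twins.*

*Proof. Case (a).* Let $x,y$ be twins. Choose disjoint compact intervals $I,J\subset\operatorname{int}\mathcal D$ that are neighborhoods of $x$ and $y$ and on which $(f-P_x)''>0$. Outside their interiors, $f-P_x>0$. Both properties persist for $P_{x'}$ when $x'$ is close to $x$. So $P_{x'}$ has at most one contact point in each of $I$ and $J$, and none elsewhere.

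Since $h(x')>0$, the minimum in (3) is attained at some $y'\ne x'$. This is a contact point and thus lies in $J$. By (F), $P_{y'}=P_{x'}$, whence $h(y')>0$. So $x'$ and $y'$ are twins, and $W$ is open. As $J$ can be arbitrarily short, $\sigma$ is continuous.

The trapezoidal rule is exact for $P_x'$. Therefore twins satisfy
$$H(x,y):=(y-x)\big(f'(x)+f'(y)\big)-2\big(f(y)-f(x)\big)=0.$$
They also satisfy $f'(y)-f'(x)=\kappa(x)(y-x)$ and $\kappa(x)=\kappa(y)$. This gives $\partial_xH=(y-x)h(x)$ and $\partial_yH=(y-x)h(y)\neq0$. The implicit function theorem yields (4).

*Case (b).* To each valid parabola with at least three contact points, assign two rationals that strictly separate three of them. Suppose $p$ and $q$ receive the same pair. In each of the three resulting open intervals, $q-p$ is nonpositive at a contact point of $p$ and nonnegative at one of $q$. So $q-p$ has three zeros, and $p=q$.

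There are thus only countably many such parabolas. Every $x\in\Omega$ is an isolated contact point of $P_x$. Hence the set $Z$ of all $x\in\Omega$ for which $P_x$ has at least three contact points is countable, and it has the required property. ∎

Serving a neighborhood of $x$ takes about $\sqrt{h(x)/(8\varepsilon)}$ parabolas per unit length. Twins can share these parabolas, so only the more demanding side has to be paid for. By (4), corresponding short intervals carry the same mass $h\,dx$. The more demanding side is therefore the one with the *smaller* value of $h$. We collect the other sides, with ties broken by position, in
$$T:=\{x\in W: h(x)>h(\sigma(x))\}\ \cup\ \{x\in W: h(x)=h(\sigma(x)),\ x>\sigma(x)\}.$$
This Borel set contains exactly one point of each pair of twins.

**Theorem 9 (Exact asymptotics).** *For every $f\in C^2(\mathcal D)$,*
$$\lim_{\varepsilon\to0}\sqrt{8\varepsilon}\,K_\varepsilon=\int_{\mathcal D\setminus T}\sqrt{h(x)}\,dx,
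\qquad
\lim_{\varepsilon\to0}\sqrt{8\varepsilon}\,G_\varepsilon=\int_{\mathcal D}\sqrt{h(x)}\,dx .$$
*Both limits are positive unless $f$ is a parabola.*

The proof is in Appendix A.2. In particular, even an optimal choice of curvatures never improves the order $\varepsilon^{-1/2}$ for a non-quadratic $C^2$ function. By contrast, $O(\varepsilon^{-1/3})$ quadratic pieces suffice for a $C^3$ function if global validity is not required.

### 4.3. Parabolas versus Linear Pieces

Let $N_\varepsilon$ be the least number of pieces of a PWL function between $f-\varepsilon$ and $f$. For $f\in C^3(\mathcal D)$, one has $\sqrt{8\varepsilon}\,N_\varepsilon\to\int_{\mathcal D}\sqrt{|f''|}$; see [5], applied with two-sided error $\varepsilon/2$. If such an $f$ is not affine, Theorem 9 gives
$$\gamma(f,\mathcal D):=\lim_{\varepsilon\to0}\frac{K_\varepsilon}{N_\varepsilon}=\frac{\int_{\mathcal D\setminus T}\sqrt h}{\int_{\mathcal D}\sqrt{|f''|}} .$$
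The examples in [8] suggest that the sine favors PARA and that the logarithm on wide domains favors PWL. We can now quantify both observations.

**Corollary 10.**

(a) *If $f$ is convex, then $\gamma(f,\mathcal D)\le1$.*

(b) *For $f=\pm\sin$ or $f=\pm\cos$, as $|\mathcal D|\to\infty$,*
$$\gamma(f,\mathcal D)\to\frac{\int_0^\pi\sqrt{\sin x/x-\cos x}\,dx}{\int_0^{2\pi}\sqrt{|\cos x|}\,dx}\approx\frac{2.191}{4.793}\approx0.457 .$$

(c) *As $R\to\infty$,*
$$\gamma(\ln,[1,R])\sim\tfrac{2\sqrt2}{3}\sqrt{\ln R},\qquad\gamma(-\exp,[-R,0])\sim\tfrac1{\sqrt2}\ln R .$$

*Proof. Case (a).* Here $\kappa\ge0$, so $h\le f''$.

*Case (b).* By translation, it suffices to treat $f=\cos$ and a period $[-\pi,\pi]\subseteq\mathcal D$. For $0<x<\pi$, consider
$$p(s)=\cos x-\frac{\sin x}{2x}(s^2-x^2).$$
By the strict convexity of $\cos\sqrt t$, it lies below the cosine on $[-\pi,\pi]$ and touches it only at $\pm x$. Outside this interval, $p<-1$.

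Thus $\pm x$ are twins with $h(\pm x)=\sin x/x-\cos x>0$. Each full period contributes the stated numerator and denominator. The incomplete periods contribute $O(1)$, because $h\le2$.

*Case (c).* Theorem 7(a) gives $K_\varepsilon=G_\varepsilon$, so we may integrate over all of $\mathcal D$. Since $f''$ is monotone, the minimum in (3) is attained at $y=1$ for $\ln$ and at $y=0$ for $-\exp$. This yields, respectively,
$$h(x)=\frac{2(\ln x-1+1/x)}{(x-1)^2}-\frac1{x^2}\sim\frac{2\ln x}{x^2}\qquad(x\to\infty),$$
$$h(x)=\frac{2(1-e^x+xe^x)}{x^2}-e^x\sim\frac2{x^2}\qquad(x\to-\infty).$$
The numerators of $\gamma$ are therefore asymptotic to $\frac{2\sqrt2}3(\ln R)^{3/2}$ and $\sqrt2\ln R$. The denominators are $\ln R$ and $2-2e^{-R/2}$. ∎

For the sine on $[-\pi/2,3\pi/2]$ and $\varepsilon=10^{-3}$, the leading terms in Theorem 9 are about $49.0$ for $G_\varepsilon$ and $24.5$ for $K_\varepsilon$. The first is close to the count of 51 reported in [8].

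## 5. Conclusion

Choosing parabolas in order of curvature gives a smallest PARA approximation of any continuous univariate function. Its optimality is certified by equally many pairwise conflicting points. Assigning one interval to each parabola costs nothing for $\exp$ and $\ln$. For the cosine, it attains the worst possible count $2K_\varepsilon-1$. For every $C^2$ function, the asymptotic loss is an explicit integral over twin contact points.

These results concern the size of the relaxations, and we have not measured their effect on solver run times. The exchange lemma also uses the order of the real line, so the multivariate paraboloids of [9] will require different arguments.

## References

[1] X. Allamigeon, S. Gaubert, V. Magron, B. Werner. Certification of real inequalities: templates and sums of squares. *Math. Program.* 151 (2015). arXiv:1403.5899.

[2] J. Codsi, S. U. Ngueveu, B. Gendron. LinA: a faster approach to piecewise linear approximations using corridors and its application to mixed-integer optimization. *Math. Program. Comput.* (2025).

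[3] G. Das, M. T. Goodrich. On the complexity of optimization problems for 3-dimensional convex polyhedra and decision trees. *Comput. Geom.* 8 (1997).

[4] A. Duguet, S. U. Ngueveu, F. Lamothe. On the minimum number of linear pieces required to approximate nonlinear functions under an accuracy constraint. arXiv:2609.28794 (2026).

[5] C. L. Frenzen, T. Sasao, J. T. Butler. On the number of segments needed in a piecewise linear approximation. *J. Comput. Appl. Math.* 234 (2010).

[6] S. Gaubert, W. McEneaney, Z. Qu. Curse of dimensionality reduction in max-plus based approximation methods: theoretical estimates and improved pruning algorithms. *Proc. IEEE CDC-ECC* (2011). arXiv:1109.5241.

[7] F. Gavril. Algorithms for minimum coloring, maximum clique, minimum covering by cliques, and maximum independent set of a chordal graph. *SIAM J. Comput.* 1 (1972).

[8] A. Göß. Clash of MINLP relaxations: piecewise linear vs. global parabolic. arXiv:2603.16505 (2026).

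[9] A. Göß, R. Burlacu, A. Martin. Parabolic approximation & relaxation for MINLP. arXiv:2407.06143.

[10] H. Kaplan, M. J. Katz, G. Morgenstern, M. Sharir. Optimal cover of points by disks in a simple polygon. *SIAM J. Comput.* 40 (2011), 1647–1661.

[11] M. J. Katz, G. Morgenstern. A scheme for computing minimum covers within simple regions. *Algorithmica* 62 (2012), 349–360.

[12] N. Megiddo. Linear-time algorithms for linear programming in $\mathbb R^3$ and related problems. *SIAM J. Comput.* 12 (1983).

[13] T.-B. Nguyen, I. Sivignon. Epsilon-covering: a greedy optimal algorithm for simple shapes. *Proc. CCCG* (2016).

[14] M. Sharir, P. K. Agarwal. *Davenport–Schinzel Sequences and Their Geometric Applications.* Cambridge University Press, 1995.

[15] W. R. Strahl, A. U. Raghunathan, N. V. Sahinidis, C. E. Gounaris. Constructing tight quadratic relaxations for global optimization: I. Outer-approximating twice-differentiable convex functions. arXiv:2408.13053.

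## Appendix A. Proofs of Theorems 6 and 9

### A.1. Proof of Theorem 6

Take an equidistant grid $\Gamma$ on $\mathcal D$ with an even number $n=O(L|\mathcal D|/\delta)$ of cells of width $\Delta\le\delta/(6L)$. Run Method 1 with validity required only on $\Gamma$ and with $X=\Gamma\setminus\{\underline x,\overline x\}$.

The existence of $p_x$ and of its contact points in $\Gamma$ follows as in Lemma 2, and Lemma 3 is unchanged. The chosen points $x_k$ therefore conflict pairwise on the grid, and hence also on $\mathcal D$. So the output has at most $K_\varepsilon$ members.

Each $p_x$ solves a linear program with three variables and $O(n)$ constraints, which takes $O(n)$ operations [12]. Computing all $p_x$ and running the loop thus takes $O(n^2)$ operations. It remains to bound the errors between grid points.

*Validity.* The parabola $s\mapsto f(x)-\varepsilon-L^2(s-x)^2/(4\varepsilon)$ is valid and serves $x$. So every returned parabola satisfies $p''\ge-L^2/(2\varepsilon)$. On a cell, $p$ exceeds its chord by at most $L^2\Delta^2/(16\varepsilon)$. This chord lies below the chord of $f$, which exceeds $f$ by at most $L\Delta/2$. Since $L\Delta\le\varepsilon/6$, we get
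$$p\le f+L\Delta\qquad\text{on }\mathcal D. \tag{5}$$

*Accuracy.* Let $[z-\Delta,z]$ be a cell in the left half of $\mathcal D$, and let $p$ be a returned parabola with $p(z)\ge f(z)-\varepsilon$. Put $r=\varepsilon/(2L)\le|\mathcal D|/2$. Evaluating (5) at $z+r$ gives
$$p'(z)r-\frac{L^2r^2}{4\varepsilon}\le p(z+r)-p(z)\le Lr+L\Delta+\varepsilon .$$
Thus $p'(z)\le(1+\frac13+2+\frac18)L$. On the cell, it follows that
$$p'\le p'(z)+\frac{L^2\Delta}{2\varepsilon}\le4L,$$
and therefore $f-p\le\varepsilon+5L\Delta$. Cells in the right half are symmetric.

Lowering all parabolas by $L\Delta$ makes them valid and leaves an error of at most $\varepsilon+6L\Delta\le\varepsilon+\delta$. ∎

### A.2. Proof of Theorem 9

We first describe what a single parabola can serve as the tolerance vanishes.

**Lemma 11.** *Let $\varepsilon_n\to0$, and let the valid parabola $p_n$ serve the points $x_n\le z_n$ at tolerance $\varepsilon_n$. Suppose that $x_n\to x\in\Omega$ and $z_n\to z\in\Omega$.*

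(a) *If $x<z$, then $p_n\to P_x=P_z$.*

(b) *If $x=z$, then $\int_{x_n}^{z_n}\sqrt h\le(1+o(1))\sqrt{8\varepsilon_n}$.*

*Proof.* In case (a), the sequence is bounded by Lemma 1(b). Every limit point is valid and has the contact points $x$ and $z$. By (F), it equals both $P_x$ and $P_z$.

In case (b), we have $\limsup p_n''\le\kappa(x)$. Otherwise, Lemma 1(a) would give a valid limit parabola with contact point $x$ and curvature above $\kappa(x)$, contrary to (F). Hence $e_n=f-p_n$ satisfies $e_n''\ge h(x)-o(1)$ on $[x_n,z_n]$. It follows that
$$0\le e_n\Big(\frac{x_n+z_n}2\Big)\le\varepsilon_n-\big(h(x)-o(1)\big)\frac{(z_n-x_n)^2}{8}.$$
Since $h$ is continuous and $h(x)>0$, this proves (b). ∎

*Step 1: Lower bound for $K_\varepsilon$.* Let $E\subseteq\Omega\setminus(T\cup Z)$ be compact and of positive measure. Choose $\varepsilon_n\to0$ along which $\sqrt{8\varepsilon}K_\varepsilon$ tends to its lower limit. Some member $p_n$ of an optimal family at tolerance $\varepsilon_n$ satisfies
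$$\int_{S(p_n)\cap E}\sqrt h\ \ge\ \frac1{K_{\varepsilon_n}}\int_E\sqrt h .$$

Let $x_n$ and $z_n$ be the smallest and largest points of $S(p_n)\cap E$. After passing to a subsequence, they converge to $x,z\in E$. If $x<z$, Lemmas 11(a) and 8(b) show that $x$ and $z$ are twins. Then one of them lies in $T$, which is impossible. So Lemma 11(b) applies and yields
$$\liminf_{\varepsilon\to0}\sqrt{8\varepsilon}\,K_\varepsilon\ge\int_E\sqrt h .$$
By inner regularity, the supremum of the right-hand side over $E$ is $\int_{\mathcal D\setminus T}\sqrt h$. If no such $E$ exists, this integral is zero and there is nothing to prove.

*Step 2: Lower bound for $G_\varepsilon$.* Repeat Step 1 with any compact $E\subseteq\Omega$ of positive measure, and replace $S(p_n)$ by the interval assigned to $p_n$. Now $p_n$ serves all of $[x_n,z_n]$. If $x<z$, Lemma 11(a) gives $f=P_x$ on $[x,z]$, which contradicts $h(x)>0$. Hence $\liminf\sqrt{8\varepsilon}\,G_\varepsilon\ge\int_{\mathcal D}\sqrt h$.

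*Step 3: A local construction.* Let $I$ be a compact interval. We consider two settings:

- (i) $I\subseteq\mathcal D$ and $\rho:=\sqrt h$;
- (ii) $I\subseteq W$ and $\rho:=\max\{\sqrt h,\ |\sigma'|\sqrt{h\circ\sigma}\}$.

Fix $\eta>0$ and divide $I$ into
$$\Big\lceil(8\varepsilon)^{-1/2}\int_I(\rho+\eta)\Big\rceil$$
subintervals over which $\rho+\eta$ has equal integrals. Consider one of them, with midpoint $x$ and length $\ell$. Then $\ell\le\sqrt{8\varepsilon}/\eta$. For small $\varepsilon$, uniform continuity of $\rho$ gives
$$\ell\,\big(\rho(x)+\eta/2\big)\le\sqrt{8\varepsilon}. \tag{6}$$

The function $f-P_x$ and its derivative vanish at $x$, and its second derivative there is $h(x)$. In setting (ii), the same holds at $\sigma(x)$ with second derivative $h(\sigma(x))$.

Let $|s-x|\le\ell/2$. By Taylor's theorem, the value of $f-P_x$ at $s$, and in setting (ii) also at $\sigma(s)$, is at most
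$$\big(\rho(x)^2+o(1)\big)\,\ell^2/8 .$$
The $o(1)$ is uniform in $x$ and $s$, because $f''$ is uniformly continuous on $\mathcal D$ and, in setting (ii), $\sigma'$ is uniformly continuous on $I$. By (6), this bound is at most $\varepsilon$ once $\varepsilon$ is small.

Thus $P_x$ serves the subinterval and, in setting (ii), its image under $\sigma$. Since $\eta$ is arbitrary, $\big(\int_I\rho+o(1)\big)/\sqrt{8\varepsilon}$ parabolas suffice for $I$, or for $I\cup\sigma(I)$, respectively. Setting (i) with $I=\mathcal D$ proves the upper bound for $G_\varepsilon$.

*Step 4: Upper bound for $K_\varepsilon$.* The set $\Lambda:=\{x\in W:x<\sigma(x)\}$ is open. Let $E\subseteq\Lambda$ be a finite union of disjoint compact intervals. Then $\sigma(E)$ is also such a union, and it is disjoint from $E$.

Use setting (ii) for the intervals of $E$, and setting (i) for the closures of the finitely many intervals that form $\mathcal D\setminus(E\cup\sigma(E))$. Since $\int_{\sigma(E)}\sqrt h=\int_E|\sigma'|\sqrt{h\circ\sigma}$, we obtain
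$$\limsup_{\varepsilon\to0}\sqrt{8\varepsilon}\,K_\varepsilon\le\int_{\mathcal D}\sqrt h-\int_E\min\big\{\sqrt h,\ |\sigma'|\sqrt{h\circ\sigma}\big\}.$$

Now let $E$ exhaust $\Lambda$. By (4), the second entry of the minimum equals $h/\sqrt{h\circ\sigma}$. For $x\in\Lambda$ with $h(x)>h(\sigma(x))$, the first entry is the minimum and $x\in T$. For all other $x\in\Lambda$, the second entry is the minimum and $\sigma(x)\in T$. Changing variables on the latter set gives
$$\int_\Lambda\min\big\{\sqrt h,\ |\sigma'|\sqrt{h\circ\sigma}\big\}=\int_T\sqrt h .$$
This proves the upper bound for $K_\varepsilon$.

*Step 5: Positivity.* Suppose that $f''$ is not constant. Let $x$ maximize $f''$, and choose $y$ with $f''(y)<f''(x)$. Then $\Phi(x,y)<f''(x)$, so $h(x)>0$. By continuity, $\int_{\mathcal D}\sqrt h>0$. Theorem 7 shows that the limit for $K_\varepsilon$ is at least half of this value. ∎
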